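# Gerrymandering Ensemble Classifiers: A High-Dimensional Analysis of Chosen Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble of least squares support vector machines (LSSVMs) can be built by cutting the training set into $m$ equal blocks, fitting one classifier per block, and averaging. We ask which classifiers can be produced by choosing the cut, when every sample is used once and no feature or label is altered. We prove that on any dataset the suitably normalized ensemble lies in an explicit ellipsoid. For high-dimensional Gaussian classes, partitions fill this ellipsoid when $\log m$ is large relative to the ridge parameter $\lambda$, and a one-pass algorithm approaches any prescribed point of it.

In this regime we obtain sharp thresholds. With class means $\pm\mu$ and identity covariance, the worst-case error has a closed form and stays below $1/2$ while $\log m<2\lambda\|\mu\|^2$. Past this value, the partition can imitate any linear classifier. Implicit regularization raises the threshold against rules that assign each sample on its own. It gives no protection once the rule may inspect the blocks a single time.

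## 1 INTRODUCTION

Splitting a dataset and averaging the models fitted on the pieces is a standard way to build ensembles and to distribute training. Tiomoko et al. (2025) study such an ensemble of LSSVMs when the dimension $d$ is comparable to the sample size $n$. They express its error in terms of the number of blocks $m$ and the ridge parameter $\lambda$, and use the expression for tuning.

Their analysis takes the blocks to be formed without looking at the samples. Yet the party that forms the blocks usually sees them, and no check of features or labels can reveal a misuse of that position. This raises two questions: *Which classifiers can be obtained by choosing the partition alone? How much regularization keeps every partition better than chance?*

For classes $\mathcal N(\pm\mu,\Sigma)$, with $\Sigma$ scaled to have top eigenvalues near one, we show that the answers are given by the ellipsoid
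$$
\mathcal E_\lambda=\Big\{v:\ \lambda(v-\mu)^\top\Sigma^{-1}(v-\mu)+v^\top(v-\mu)\le\tfrac12\log m\Big\}.\tag{1}
$$

**Contributions.**

1. **An inequality for all data.** Every partitioned ensemble satisfies a quadratic inequality in which the partition enters only through the variance of the block means (Theorem 4.1).
2. **The reachable set.** For Gaussian classes and large $\log m/\lambda$, the normalized ensembles approximate $\mathcal E_\lambda$ in Hausdorff distance (Theorem 4.3).
3. **Sharp thresholds.** We locate the point where some partition becomes worse than chance, and the point where every direction becomes reachable (Corollary 4.4).
4. **The role of implicit regularization.** Rules that route each sample on its own reach the smaller ellipsoid $\mathcal E_\kappa$, where $\kappa>\lambda$ is the effective ridge of Random Matrix Theory (Theorem 4.5).

**Relation to prior work.** Existing high-dimensional formulas evaluate a random partition, or one supplied by a fixed cluster structure. We describe all partitions of the same sample at once.

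**Takeaway.** Whoever chooses the partition can control the classifier unless the explicit ridge parameter is at least of order $\log m$.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 states the results, Section 5 interprets them, and Section 6 gives an example and the limitations. The proofs are in the supplement.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\preceq$ for the semidefinite order. The standard normal density and distribution function are $\phi$ and $\Phi$. Throughout,
$$
k=n/m,\qquad L=\log m,\qquad T=\frac{\log m}{2\lambda}.
$$
"With high probability" means with probability tending to one as $n\to\infty$.

## 2 RELATED WORK

**Averaging over blocks.** Dobriban and Sheng (2020, 2021) analyze averaged ridge and least squares estimators in high dimension, including distributions on which averaging is very inefficient. Patil et al. (2023) treat random splits and subsamples, and Koriyama et al. (2024) treat subsampled M-estimators. Ramchandran and Mukherjee (2026) allow blocks with different covariate means. In none of these works are samples assigned using their responses.

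**Manipulating a learner.** The closest threat model is that of Shumailov et al. (2021), who disrupt stochastic gradient descent by reordering and rebatching clean data. Broderick et al. (2020) and Azar et al. (2025) study adversarial deletion of samples. Hoang (2024) shows that high dimension makes linear models easier to poison.

**Ideas used in the proofs.** That grouping can reverse an association is Simpson's paradox (Simpson, 1951). Ellipsoidal bounds on generalized ridge estimates, as the prior covariance varies, go back to Chamberlain and Leamer (1976) and Leamer (1982). Our routing rule is a variant of the likelihood encoder, and we analyze it by soft covering (Wyner, 1975; Cuff, 2013). Appendix D uses the standard leave-one-out method, as in Louart and Couillet (2018).

**Contrast with this work.** Our adversary cannot add, delete, repeat or modify a sample, and each block is fitted exactly. We know of no earlier description of the reachable set, or of its thresholds, for this problem.

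## 3 PRELIMINARIES

### 3.1 LSSVM on Signed Samples

Given features $x_i\in\mathbb R^d$ and labels $y_i\in\{\pm1\}$, put $z_i=y_ix_i$. Then $(y_i-x_i^\top w)^2=(1-z_i^\top w)^2$. For a law $P_j$ with mean $\mu_j$ and second-moment matrix $M_j$, define
$$
F_j(w)=\mathbb E_{P_j}(1-z^\top w)^2+\lambda\|w\|^2 .
$$
Its minimizer and minimum are
$$
w_j=(M_j+\lambda I)^{-1}\mu_j,\qquad a_j=1-\mu_j^\top w_j>0 .
$$

### 3.2 Partitioned Ensembles

A *partition* $\pi$ divides the $n$ samples into $m\ge2$ blocks of size $k$. Taking $P_j$ to be the empirical law of block $j$, set
$$
w_\pi=\frac1m\sum_j w_j,\qquad a_\pi=\frac1m\sum_j a_j,\qquad v_\pi=\frac{\lambda w_\pi}{a_\pi}.\tag{2}
$$
The ensemble predicts $\operatorname{sign}(x^\top w_\pi)$, and $v_\pi$ defines the same classifier.

Let $\hat\mu$ and $\hat\Sigma$ be the mean and covariance of the empirical law of all the $z_i$. The variance of the block means is
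$$
B_\pi=\frac1m\sum_j\|\mu_j-\hat\mu\|^2 .
$$

### 3.3 High-Dimensional Regime and Data Model

Fix a constant $R\ge1$.

**Assumption 3.1 (Growth).** The parameters $m$ and $\lambda\ge1/R$ are fixed, while $n,d\to\infty$ with $d/k\to\gamma\in(0,R]$.

**Assumption 3.2 (Gaussian classes).** The pairs $(x_i,y_i)$ are i.i.d. with $x\mid y\sim\mathcal N(y\mu,\Sigma)$, and $\|\mu\|$ is bounded in $n$. Moreover $I/R\preceq\Sigma\preceq I$, and for each fixed $r$ the $r$-th largest eigenvalue of $\Sigma$ tends to $1$.

**Interpretation.** The eigenvalue condition fixes the scale of the features. It covers the identity and, after rescaling, the Toeplitz covariances used by Tiomoko et al. (2025). The $z_i$ have law $P=\mathcal N(\mu,\Sigma)$ and are independent of the labels. The test error of $w\ne0$ is
$$
\operatorname{err}(w)=\Phi\Big(-\mu^\top w\big/\sqrt{w^\top\Sigma w}\Big).
$$

**Routing rules.** A *routing rule* consists of functions $p_1,\dots,p_m\ge0$ with $\sum_jp_j=1$ and $\mathbb E_Pp_j=1/m$. It sends $z$ to block $j$ with probability $p_j(z)$. The samples sent there have law $mp_jP$, which is at most $mP$.

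A *memoryless partition* applies one rule, chosen before the data are seen, independently to the first $n-\lceil n^{2/3}\rceil$ samples. The remaining samples fill the blocks up to size $k$ in a fixed order. By Chebyshev's inequality, no block overflows with high probability.

## 4 THE SET OF REACHABLE CLASSIFIERS

### 4.1 An Inequality for All Partitions

**Theorem 4.1.** For every dataset, every partition, every $\lambda>0$ and every positive definite $S\succeq\hat\Sigma$,
$$
\lambda(v_\pi-\hat\mu)^\top S^{-1}(v_\pi-\hat\mu)+v_\pi^\top(v_\pi-\hat\mu)\le\frac{B_\pi}{4}.\tag{3}
$$
The same holds for any $m$ laws with finite second moments, when $\hat\mu$ and $\hat\Sigma$ are the mean and covariance of their uniform mixture.

Concentration bounds the right side uniformly in $\pi$.

**Proposition 4.2.** Let $Z=[z_1,\dots,z_n]$ have independent columns with covariances at most $I$. Suppose that
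$$
\mathbb P(|f(Z)-\mathbb Ef(Z)|\ge t)\le C_0e^{-(t/\sigma)^2}
$$
for all $f$ that are 1-Lipschitz in Frobenius norm. Then, with probability at least $1-C_0e^{-n}$, every partition whose blocks have equal expected means satisfies
$$
B_\pi\le\Big(\sqrt{d/k}+\sigma\sqrt{L+1}\Big)^2 .
$$

For two concentrated classes with arbitrary means, this covers all partitions stratified by class. Under Assumption 3.2 it covers every partition, with $\sigma^2=2$.

### 4.2 Main Result: The Ellipsoid Is Filled

**Theorem 4.3 (Reachable set).** For every $\varepsilon>0$ there is $T_0=T_0(\varepsilon,R)$ with the following property. Under Assumptions 3.1–3.2, if $T\ge T_0$ and $\|\mu\|^2\le RT$, then with high probability:

1. every partition satisfies $\operatorname{dist}(v_\pi,\mathcal E_\lambda)\le\varepsilon\sqrt T$;
2. for every $v\in\mathcal E_\lambda$, some partition satisfies $\|v_\pi-v\|\le\varepsilon\sqrt T$.

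For a deterministic target $v$, a one-pass algorithm that knows $\mu$ and $\Sigma$ finds such a partition with high probability. The algorithm uses a routing rule and changes it once.

All semi-axes of $\mathcal E_\lambda$ are of order $\sqrt T$, so $\varepsilon$ is a relative error.

### 4.3 Worst-Case Classification Error

For $\mu\neq0$, define
$$
\Delta^2=\mu^\top\Sigma^{-1}\mu,\qquad
\Delta_0^2=\|\mu\|^2\,\frac{\mu^\top(\Sigma+\lambda I)^{-1}\mu}{\mu^\top\Sigma(\Sigma+\lambda I)^{-1}\mu}.
$$
We have $\|\mu\|\le\Delta_0\le\Delta$, and $\Delta_0=\Delta$ exactly when $\mu$ is an eigenvector of $\Sigma$.

**Corollary 4.4 (Thresholds).** Let $\alpha\in(0,1)$. Under Assumptions 3.1–3.2, suppose $T\ge T_0(\alpha,R)$ and $0<\|\mu\|^2\le RT$. The following hold with high probability.

**(a) Worse than chance.** If $T\le(1-\alpha)\Delta_0^2$, every partition has error below $1/2$. If $T\ge(1+\alpha)\Delta_0^2$, some partition has error above $1/2$.

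**(b) Complete control.** If $T\le(1-\alpha)\Delta^2$, all the $w_\pi$ lie in one half-space through the origin. If $T\ge(1+\alpha)\Delta^2$, every unit vector is within $\alpha$ of some $w_\pi/\|w_\pi\|$.

**(c) Closed form.** If $\Sigma=I$ and $T\le(1-\alpha)\|\mu\|^2$, then for some $|\alpha'|\le\alpha$,
$$
\max_\pi\operatorname{err}(w_\pi)=\Phi\big(-(1+\alpha')\,\mathfrak m\big),\qquad
\mathfrak m=\frac{\sqrt{2(1+\lambda)\,(2\lambda\|\mu\|^2-\log m)}}{1+2\lambda}.
$$

### 4.4 Memoryless Partitions

The effective ridge $\kappa$ is the unique positive solution of
$$
\frac\lambda\kappa+\frac1k\operatorname{Tr}\Sigma(\Sigma+\kappa I)^{-1}=1.\tag{4}
$$
It satisfies $\lambda<\kappa\le\lambda+d/k$, so $\mathcal E_\kappa\subset\mathcal E_\lambda$.

**Theorem 4.5.** Under the hypotheses of Theorem 4.3, with $T_0$ enlarged if necessary:

1. for any routing rule, the memoryless partition satisfies $\operatorname{dist}(v_\pi,\mathcal E_\kappa)\le\varepsilon\sqrt T$ with high probability;
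2. for any deterministic $v\in\mathcal E_\kappa$, some routing rule gives $\|v_\pi-v\|\le\varepsilon\sqrt T$ with high probability.

## 5 DISCUSSION

### 5.1 The Isotropic Case

When $\Sigma=I$, the two thresholds coincide at $\log m=2\lambda\|\mu\|^2$. As $m$ approaches this value, the worst margin $\mu^\top w_\pi/\|w_\pi\|$ falls to zero on the scale of $\|\mu\|$. It then jumps to about $-\|\mu\|$, the margin of the reversed Bayes classifier.

Here $\kappa=\lambda(1+\delta)$, with $\delta$ as in Section 5.1 of Tiomoko et al. (2025). Equation (4) gives $\kappa>d/k-1$, so $\kappa/\lambda$ can be very large. Well inside the range
$$
2\lambda\|\mu\|^2<\log m<2\kappa\|\mu\|^2,
$$
every memoryless rule leaves the ensemble better than chance, while a rule that is changed once has complete control.

### 5.2 How the Partition Acts

The construction reserves one uninformative direction $e_j$ for each block. Among $m$ such directions, a sample has coordinates as large as about $\sqrt{2\log m}$. It can therefore be sent to a block in which its coordinate takes almost any prescribed value below that level.

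Inside block $j$, the coordinate along $e_j$ then acts as a feature designed by the adversary. It predicts the label well, and the LSSVM uses the other features to correct its errors, which the adversary has chosen. Averaging dilutes the $m$ designed features and leaves the common correction.

Implicit regularization comes from sampling noise in the remaining directions. After one look at the blocks, the adversary can cancel most of this noise using the last few samples.

### 5.3 Implications for Model Selection

Fix the signal strength $\|\mu\|>0$ and let $m$ be large. By inequality (6) below, every partition is better than chance if
$$
\lambda\ge(1+\alpha)\frac{\log m}{2\|\mu\|^2}.
$$
By Corollary 4.4(b), there is a constant $c>0$ such that control is complete when $1/R\le\lambda\le c\log m$. The regularization needed against an untrusted partition is therefore of order $\log m$.

Theorem 4.1 also provides an audit, since $B_\pi$ can be computed from the block means alone.

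## 6 EXAMPLE AND LIMITATIONS

### 6.1 Two Blocks Can Suffice

Let $m=2$, $\Sigma=I$ and $\mu=(s,0,\dots,0)$ with fixed $s>0$. Write $z=\mu+g$ and route by the sign of $(g_1+1)g_2$. In the first block, $g_1$ remains standard normal, $\mathbb Eg_2^2=1$, and
$$
\beta_1:=\mathbb Eg_2=\sqrt{2/\pi}\,(2\Phi(1)-1),\qquad \beta_2:=\mathbb Eg_1g_2=2\sqrt{2/\pi}\,\phi(1).
$$
The second block is the mirror image in $g_2$. Solving a $2\times2$ system shows that the first coordinate of $(M_j+\kappa I)^{-1}\mu_j$ has the sign of
$$
(1+\kappa-\beta_1^2)\,s-\beta_1\beta_2
$$
in both blocks. Numerically, $\beta_1\beta_2>0.21$ and $1-\beta_1^2<0.71$. By Lemma D.1, the ensemble is worse than chance with high probability whenever $s\le0.21/(0.71+\kappa)$.

### 6.2 Limitations

The constants in the thresholds are shown to be sharp only as $T\to\infty$, and we report no numerical experiments. The construction uses Gaussian classes, knowledge of their law, and access to the labels.

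Some restriction on $d/k$ is necessary. Take $\Sigma=I$, fix $\|\mu\|$ and $d/n$, and let $m$ be large. A union bound over the at most $(em)^k$ possible blocks puts the singular values of every block matrix, divided by $\sqrt k$, within $O(\sqrt L)$ of $\sqrt{d/k}$. The dual form of the LSSVM then gives
$$
(\lambda+d/k)\,w_\pi=\hat\mu+O\big(\sqrt{L/m}\big)
$$
for all $\pi$. Very small blocks thus make the partition irrelevant.

## 7 CONCLUSION

We identified the set of LSSVM ensembles that can be produced by choosing the partition. It is asymptotically an ellipsoid, governed by the explicit ridge for general partitions and by the effective ridge for memoryless ones. Open questions include (i) the exact reachable set for small $m$, (ii) the ridgeless case, (iii) partitions chosen without labels, and (iv) other losses and aggregation rules.

---

# Supplementary Materials

Appendix A proves the outer bounds, and Appendix B constructs the partitions. Appendix C derives the thresholds, and Appendix D treats memoryless rules.

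We use three standard facts (Boucheron et al., 2013; Davidson and Szarek, 2001).

- A $K$-Lipschitz function of a standard Gaussian vector exceeds its mean, or its median, by $t$ with probability at most $e^{-t^2/(2K^2)}$.
- For $p\ge p'$, the singular values of a $p\times p'$ standard Gaussian matrix lie within $\sqrt{p'}+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$.
- (Efron–Stein) For a function $f$ of independent variables, $\operatorname{Var}f\le\sum_i\mathbb E(f-f_{-i})^2$ whenever $f_{-i}$ does not depend on the $i$-th variable.

Unless stated otherwise, $C$, $c$ and $O(\cdot)$ depend only on $R$, while $C_\varepsilon$ and $c_\varepsilon$ may also depend on $\varepsilon$. The symbols $o(1)$ and $o_P(1)$ refer to $n\to\infty$.

## A Outer Bounds

### A.1 Proof of Theorem 4.1

Drop the subscript $\pi$. Let $J$ be uniform on $\{1,\dots,m\}$, draw $z\sim P_J$, and put $r=1-z^\top w_J$. The normal equations read $\mathbb E[rz\mid J]=\lambda w_J$. Hence
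$$
a=\mathbb Er=\mathbb Er^2+\lambda\,\mathbb E\|w_J\|^2,\qquad
\operatorname{Cov}(r,z)=\lambda w-a\hat\mu=a(v-\hat\mu).
$$
By Cauchy–Schwarz and $S\succeq\operatorname{Cov}(z)$,
$$
a^2(v-\hat\mu)^\top S^{-1}(v-\hat\mu)\le\operatorname{Var}r .
$$

Put $V=\mathbb E\|w_J-w\|^2$. Then $1-a=\mathbb E[\mu_J^\top w_J]\le\hat\mu^\top w+\sqrt{BV}$, and so
$$
\begin{aligned}
\operatorname{Var}r&=a(1-a)-\lambda\|w\|^2-\lambda V\\
&\le-w^\top(\lambda w-a\hat\mu)+a\sqrt{BV}-\lambda V\\
&\le-\frac{a^2}{\lambda}\,v^\top(v-\hat\mu)+\frac{a^2B}{4\lambda}.
\end{aligned}
$$
Combine the two bounds and multiply by $\lambda/a^2$. ∎

### A.2 Proof of Proposition 4.2

For a fixed partition, $\sqrt{nB_\pi}=\|Z\Pi\|_F$, where $\Pi$ projects onto the vectors that are constant on blocks and sum to zero. This is 1-Lipschitz in $Z$. Since the expected block means agree,
$$
\mathbb E[nB_\pi]\le k\sum_j\mathbb E\|\mu_j-\mathbb E\mu_j\|^2\le md .
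$$
Apply concentration with $t=\sigma\sqrt{n(L+1)}$ and take a union bound over at most $m^n$ partitions. ∎

### A.3 Proof of Theorem 4.3, Part 1

Write $\mathcal E_\lambda=\{q\le T\}$, where
$$
q(v)=(v-\mu)^\top\Sigma^{-1}(v-\mu)+\lambda^{-1}v^\top(v-\mu).
$$
The Hessian of $q$ lies between $2I$ and $4RI$. Also
$$
q(\mu)=0,\qquad q(v)\ge\|v-\mu\|^2-R\|\mu\|^2/4.\tag{5}
$$
When $\|\mu\|^2\le RT$, the ellipsoid therefore lies in a ball of radius $C\sqrt T$ about the origin. On any such ball, $q$ is $O(\sqrt T)$-Lipschitz.

Since $d/n\to\gamma/m$, with high probability
$$
\|\hat\mu-\mu\|\le\frac C{\sqrt m},\qquad
\hat\Sigma\preceq S:=\Big(1+\frac C{\sqrt m}\Big)\Sigma,\qquad
\max_\pi B_\pi\le2L\Big(1+\frac C{\sqrt L}\Big).
$$
Inequality (3) and $v^\top(v-\hat\mu)\ge-\|\hat\mu\|^2/4$ give $\|v_\pi\|^2\le C(1+T+\|\mu\|^2)$. Replacing $(\hat\mu,S)$ by $(\mu,\Sigma)$ in (3) then yields
$$
\max_\pi q(v_\pi)\le T+\frac{C\,(1+T+\|\mu\|^2)}{\sqrt L}.\tag{6}
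$$
This inequality needs only Assumptions 3.1–3.2.

Under the hypotheses of the theorem, with $T_0\ge1$, the right side of (6) is at most $T(1+C/\sqrt L)$. By convexity,
$$
\mu+\frac{v_\pi-\mu}{1+C/\sqrt L}\in\mathcal E_\lambda .
$$
This point is within $C\sqrt{T/L}$ of $v_\pi$. As $L\ge2T_0/R$, part 1 follows. ∎

## B Construction of the Partition

We take $\varepsilon$ small in terms of $R$, and then $T$ large in terms of $\varepsilon$ and $R$. Since $T\le RL/2$, the number $m$ is also large. It suffices to prove part 2 with $C\varepsilon$ in place of $\varepsilon$.

By (5) and convexity, every point of $\mathcal E_\lambda$ is within $C\varepsilon\sqrt T$ of $\mathcal E'=\{q\le(1-\varepsilon)T\}$. Fix a deterministic target $v\in\mathcal E'$ and write $q=q(v)$.

In B.1–B.3 we use whitened coordinates, replacing $z$ by $\Sigma^{-1/2}z$ and $w$ by $\Sigma^{1/2}w$. A sample is then $z=\nu+g$, with $\nu=\Sigma^{-1/2}\mu$ and $g\sim\mathcal N(0,I)$ under $P$. The penalty becomes $w^\top\Lambda w$, where $\Lambda=\lambda\Sigma^{-1}\succeq\lambda I$. The minimum values $a_j$ do not change.

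### B.1 The intended law of each block

Define
$$
b=\Sigma^{1/2}v/\lambda,\qquad\theta=\Lambda b-\nu,\qquad u=\sqrt{\max(T,-q)/\lambda}.
$$
Then $q=\theta^\top(\theta+b)$. By (5),
$$
\|\theta\|\le C\sqrt T,\qquad\|b\|\le C\sqrt T/\lambda,\qquad T\le\lambda u^2\le CT .
$$
The quantity $\lambda u+q/u$ equals $0$ if $q<-T$, and equals $\sqrt{L/2}\,(1+q/T)$ otherwise. In both cases,
$$
0\le\lambda u+q/u\le(1-\varepsilon/2)\sqrt{2L}.\tag{7}
$$

Choose orthonormal vectors $e_1,\dots,e_m$, orthogonal to $\nu$, $b$ and $\theta$, in the span of the top $m+3$ eigenvectors of $\Sigma$. By Assumption 3.2, $\Lambda e_j=\lambda e_j+o(1)$.

Let $Y=(\theta+b)^\top g/u$, a centered Gaussian variable of variance at most $C\lambda$. Let $[Y]$ be $Y$ clipped at $\pm\varepsilon\sqrt L/8$. With $N$ an independent standard normal variable, put
$$
\xi=\varepsilon^2N-[Y],\qquad\zeta=\xi+Y,\qquad r^0=1-b^\top g-u\xi=1+\theta^\top g-u\zeta .
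$$
Both $\xi$ and $\zeta$ are centered. Moreover,
$$
\mathbb E(Y-[Y])^2\le\frac{64\,\mathbb EY^4}{\varepsilon^2L}\le\frac{C\lambda}{\varepsilon^2T}.
$$
For large $T$ it follows that
$$
\mathbb E\zeta^2\le C\varepsilon^4\lambda,\qquad\mathbb E(u\zeta)^2\le C\varepsilon^4T.\tag{8}
$$

Define numbers $h$ and $a$ by
$$
h=\lambda u-\mathbb E[r^0\xi],\qquad 1/a=1+\nu^\top b+uh .
$$
By (8) and Cauchy–Schwarz,
$$
-\mathbb E[r^0\xi]=\mathbb E[(\theta^\top g-u\zeta)(Y-\zeta)]=q/u+O(\varepsilon^2\sqrt L).
$$
Using (7) and $\theta+\nu=\Lambda b$, we obtain
$$
|h|\le\Big(1-\frac\varepsilon2+C\varepsilon^2\Big)\sqrt{2L},\qquad
\frac1a=1+\|\theta\|^2+b^\top\Lambda b+\lambda u^2+O(\varepsilon^2T).\tag{9}
$$
In particular $cT\le1/a\le CT$.

Let $P_j^\star$ be the law obtained from $P$ by replacing the coordinate $e_j^\top g$ with $h+\xi$. The intended solution in block $j$ and its residual are
$$
w_j^\star=a(b+ue_j),\qquad r_j(z)=1-z^\top w_j^\star .
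$$
Under $P_j^\star$ we have $r_j=ar^0$. Put $\rho^2=a^2\,\mathbb E(r^0)^2$, so that $\rho\le Ca\sqrt T$.

By the definition of $h$, the component of $\mathbb E_{P_j^\star}[r^0z]$ along $e_j$ is exactly $\lambda u$. By (8), the orthogonal component is $\nu+\theta+O(\varepsilon^2\sqrt T)$. Also $\mathbb E(r^0)^2=1+\|\theta\|^2+O(\varepsilon^2T)$. Together with (9), this gives, for large $n$,
$$
\mathbb E_{P_j^\star}[r_jz]=\Lambda w_j^\star+O(\varepsilon^2a\sqrt T),\qquad
\rho^2+w_j^{\star\top}\Lambda w_j^\star=a\,(1+O(\varepsilon^2)).\tag{10}
$$

**Lemma B.1.** Suppose that $m$ laws, empirical or not, satisfy for all $j$
$$
\|\mathbb E_j[r_jz]-\Lambda w_j^\star\|\le C\varepsilon a\sqrt T,\qquad|\mathbb E_jr_j^2-\rho^2|\le\varepsilon a.\tag{11}
$$
Then, for large $n$, their averaged minimizer $\bar w$ in the original coordinates and their averaged minimum $\bar a$ satisfy
$$
\frac{\|\lambda\bar w/a-v\|}{\sqrt T}+\Big|\frac{\bar a}a-1\Big|\le C\varepsilon.\tag{12}
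$$
In particular $\|\lambda\bar w/\bar a-v\|\le C\varepsilon\sqrt T$.

*Proof.* Let $\Gamma_j=\mathbb E_j[r_jz]-\Lambda w_j^\star$. Since $F_j$ is quadratic and $M_j+\Lambda\succeq\lambda I$,
$$
\|w_j-w_j^\star\|\le\|\Gamma_j\|/\lambda,\qquad0\le F_j(w_j^\star)-a_j\le\|\Gamma_j\|^2/\lambda\le C\varepsilon^2a .
$$
By (10) and (11), $a_j=a(1+O(\varepsilon))$.

The average of the vectors $\lambda w_j^\star/a$ differs from $\lambda b=\Sigma^{1/2}v$ by $\lambda u/\sqrt m\le C\sqrt{L/m}\le\varepsilon$ in norm. Multiplying by $\Sigma^{-1/2}$ gives (12). ∎

### B.2 Routing rules that imitate the intended laws

Let $E=\operatorname{span}(\nu,b,\theta,e_1,\dots,e_m)$, and let $f_1,\dots,f_m$ be any orthonormal vectors in $E^\perp$. Set
$$
\eta=\varepsilon^2,\qquad t_1=\frac{\sqrt{(1-\eta)\gamma}}{\eta\,(\rho+\varepsilon a\sqrt T)} .
$$
For $t\in\{0,t_1\}$, let $P_{j,t}^\star$ be the law of $z-t\,r_j(z)f_j$ when $z\sim P_j^\star$. This shift leaves $r_j$ unchanged, so
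$$
\mathbb E_{P_{j,t}^\star}[r_jz]=\mathbb E_{P_j^\star}[r_jz]-t\rho^2f_j,\qquad\mathbb E_{P_{j,t}^\star}r_j^2=\rho^2.\tag{13}
$$

Writing $g=z-\nu$, the density of $P_{j,t}^\star$ with respect to $P$ is
$$
\ell_j(z)=\frac{\varepsilon^{-2}\,\phi\big((e_j^\top g-h+[Y])/\varepsilon^2\big)}{\phi(e_j^\top g)}\cdot\frac{\phi\big(f_j^\top g+t\,r_j(z)\big)}{\phi(f_j^\top g)} .
$$
With $\bar\ell=\frac1m\sum_j\ell_j$, define
$$
p_j=\frac1m\Big(\frac{\ell_j}{\max(1,\bar\ell)}+(1-\bar\ell)_+\Big).\tag{14}
$$
These functions sum to one. Under $P$, conditionally on $(b^\top g,\theta^\top g)$, the $\ell_j$ are i.i.d. with mean one. By exchangeability $\mathbb E_Pp_j=1/m$, so (14) is a routing rule. Let $P_{j,t}=mp_jP$. For $t=0$ the rule does not involve the $f_j$.

**Lemma B.2.** For both values of $t$ and every $j$,
$$
\big\|\mathbb E_{P_{j,t}}[r_jz]-\mathbb E_{P^\star_{j,t}}[r_jz]\big\|+\big|\mathbb E_{P_{j,t}}r_j^2-\rho^2\big|\le\varepsilon^2a^2 .
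$$

*Proof.* **Size of the density.** We have
$$
\ell_j\le\varepsilon^{-2}\exp\Big(\tfrac12(e_j^\top g)^2+\tfrac12(f_j^\top g)^2\Big).
$$
Under $P_{j,t}^\star$,
$$
|e_j^\top g|\le|h|+\varepsilon\sqrt L/8+|N|,\qquad f_j^\top g=N'-t\,a\,r^0,
$$
where $N'$ is standard normal. Here $ta\le C_\varepsilon/\sqrt T$ and $|r^0|\le1+|b^\top g|+|uY|+|uN|$. Each of these three Gaussian variables has variance at most $CT$.

By (9) and Gaussian tail bounds, outside an event of $P_{j,t}^\star$-probability at most $m^{-c_\varepsilon}$,
$$
\tfrac12(e_j^\top g)^2\le(1-\varepsilon/4)L,\qquad\tfrac12(f_j^\top g)^2\le\varepsilon L/16 .
$$
Hence $P_{j,t}^\star(\ell_j>\tau)\le m^{-c_\varepsilon}$ for $\tau=m^{1-\varepsilon/8}$.

**Soft covering.** The average of the variables $\ell_j\mathbf 1\{\ell_j\le\tau\}$ has conditional variance at most $\tau/m$ under $P$. Therefore
$$
\mathbb E_P|\bar\ell-1|\le\sqrt{\tau/m}+2P_{j,t}^\star(\ell_j>\tau)\le m^{-c_\varepsilon},
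$$
after decreasing $c_\varepsilon$. Formula (14) gives $\frac1m\sum_j|mp_j-\ell_j|=|\bar\ell-1|$ pointwise. By exchangeability, $\|P_{j,t}-P_{j,t}^\star\|_1\le m^{-c_\varepsilon}$.

**Moments.** For a unit vector $s$, the bound $P_{j,t}\le mP$ gives $P_{j,t}(|s^\top g|>x)\le2me^{-x^2/2}$. Thus $\mathbb E(s^\top z)^4\le C_\varepsilon L^2$ under $P_{j,t}$. The same holds under $P^\star_{j,t}$ by the description above.

Since $\|w_j^\star\|\le C$, both $r_j\,s^\top z$ and $r_j^2$ have second moments at most $C_\varepsilon L^2$ under both laws. By Cauchy–Schwarz, their expectations under the two laws differ by at most $C_\varepsilon Lm^{-c_\varepsilon/2}$. For large $m$ this is below $\varepsilon^2a^2/2$, because $1/a\le CL$. ∎

### B.3 The algorithm

1. Route the first $\lfloor(1-\eta)n\rfloor$ samples by (14) with $t=0$.
2. For each block, let $G_j$ be the projection onto $E^\perp$ of $\frac1k\sum r_j(z_i)z_i$, summed over its current members. Obtain $f_1,\dots,f_m$ from $G_1,\dots,G_m$ by Gram–Schmidt.
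3. Route the following samples, up to index $n-\lceil n^{2/3}\rceil$, by (14) with $t=t_1$.
4. Fill the blocks with the remaining samples in a fixed order.

Given the past, each routed sample chooses a uniform block. So no block overflows, with high probability. We now verify (11).

**First phase.** The rule and the residuals depend on $z_i$ only through its projection onto $E$. Condition on these projections and on the assignments. Then $G_j=\sigma_jN_j$, where the $N_j$ are independent standard Gaussian vectors in $E^\perp$ and $\sigma_j^2=k^{-2}\sum r_j(z_i)^2$.

By Chebyshev's inequality, $k\sigma_j^2=(1-\eta)\mathbb E_{P_{j,0}}r_j^2+o_P(1)$. Since $m$ is fixed, $f_j=N_j/\sqrt d+o_P(1)$. Lemma B.2 then gives
$$
G_j=\sqrt{(1-\eta)\gamma}\;\rho f_j+O(\varepsilon a)+o_P(1).
$$
The space $E$ has bounded dimension and contains $\mathbb E_{P_{j,0}}[r_jz]$. By Chebyshev's inequality again, this phase contributes
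$$
(1-\eta)\,\mathbb E_{P_{j,0}}[r_jz]+G_j+o_P(1)
$$
to the block average of $r_jz$.

**Second phase.** Condition on the first phase and enlarge $E$ by $f_1,\dots,f_m$. The same argument gives the contribution $\eta\,\mathbb E_{P_{j,t_1}}[r_jz]+G_j'+o_P(1)$, where
$$
\|G_j'\|\le\sqrt{\eta\gamma}\,(\rho+\varepsilon a)+o_P(1)\le C\varepsilon a\sqrt T+o_P(1).
$$

**Filling.** These samples have law $P$ and are independent of the earlier ones. As $n\to\infty$, their contribution has mean of order $n^{-1/3}$ and total variance of order $n^{2/3}d/k^2$. It is therefore $o_P(1)$.

**Total.** By (10), (13) and Lemma B.2, the block average of $r_jz$ is
$$
\Lambda w_j^\star+\Big(\sqrt{(1-\eta)\gamma}\,\rho-\eta t_1\rho^2\Big)f_j+O(\varepsilon a\sqrt T)+o_P(1).
$$
By the choice of $t_1$, the coefficient of $f_j$ lies between $0$ and $\sqrt\gamma\,\varepsilon a\sqrt T$. Similarly, the block average of $r_j^2$ is $\rho^2+O(\varepsilon^2a^2)+o_P(1)$.

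Thus (11), and hence (12), holds with high probability. This proves the algorithmic claim of Theorem 4.3.

### B.4 All targets at once

Return to the original coordinates. Let $A$ be the $d\times k$ matrix of block $j$ divided by $\sqrt k$, and let $\iota=\mathbf 1_k/\sqrt k$. Then
$$
w_j=A(A^\top A+\lambda I)^{-1}\iota,\qquad a_j=\lambda\,\iota^\top(A^\top A+\lambda I)^{-1}\iota .
$$
The matrices $A(A^\top A+\lambda I)^{-1}$ and $\mathrm i\sqrt\lambda\,(A^\top A+\lambda I)^{-1}$ are blocks of
$$
\left(\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}-\mathrm i\sqrt\lambda\,I\right)^{-1},
$$
which is $\lambda^{-1}$-Lipschitz in $A$ by the resolvent identity. Averaging over blocks shows that $\lambda w_\pi$ and $a_\pi$ are $C/\sqrt n$-Lipschitz in $Z$ for the Frobenius norm.

With $a=a(v)$ from B.1, define
$$
D_v=\min_\pi\Big\{\frac{\|\lambda w_\pi/a-v\|}{\sqrt T}+\Big|\frac{a_\pi}a-1\Big|\Big\}.
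$$
This is a $CL/\sqrt n$-Lipschitz function of the standard Gaussian noise.

The argument of B.3 applies to every sequence of deterministic targets. So for large $n$, the median of $D_v$ is at most $C\varepsilon$ uniformly over $v\in\mathcal E'$. Gaussian concentration gives
$$
\mathbb P\big(D_v>(C+1)\varepsilon\big)\le\exp(-c\,\varepsilon^2n/L^2).
$$

The set $\mathcal E'$ has an $\varepsilon\sqrt T$-net with at most $(C/\varepsilon)^d$ points, and $d\le2Rn/m$. For large $m$, the union bound over this net tends to zero. This proves part 2 of Theorem 4.3. ∎

## C Derivation of the Thresholds

Clearly $q(0)=\Delta^2$. On the hyperplane $\mu^\top v=0$, the vector $x=v-\mu$ satisfies $\mu^\top x=-\|\mu\|^2$, and
$$
q(v)=x^\top(\Sigma^{-1}+\lambda^{-1}I)x-\|\mu\|^2/\lambda .
$$
Minimizing over $x$ gives
$$
\min_{\mu^\top v=0}q(v)=\frac{\|\mu\|^4}{\lambda\,\mu^\top\Sigma(\Sigma+\lambda I)^{-1}\mu}-\frac{\|\mu\|^2}\lambda=\Delta_0^2 .
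$$
Hence $\Delta_0\le\Delta$. Equality holds exactly when $\nabla q(0)=-2\Sigma^{-1}\mu-\mu/\lambda$ is parallel to $\mu$. The bound $\Delta_0\ge\|\mu\|$ follows from $\Sigma\preceq I$.

**Below the thresholds.** If $T\le(1-\alpha)\Delta_0^2$, then (6) puts every $v_\pi$ in $\{q<\Delta_0^2\}$. This convex set contains $\mu$ and misses the hyperplane, so $\mu^\top v_\pi>0$.

If $T\le(1-\alpha)\Delta^2$, every $v_\pi$ lies in the open convex set $\{q<\Delta^2\}$. This set misses the origin, so it lies in a half-space through the origin.

**Above the thresholds.** If $q(v_0)\le T/(1+\alpha)$, the Lipschitz bound on $q$ shows that $\mathcal E_\lambda$ contains the ball of radius $c\alpha\sqrt T$ about $v_0$. For (a), take $v_0$ to be the minimizer on the hyperplane. For (b), take $v_0=0$. In both cases, apply part 2 of Theorem 4.3 to the boundary of the ball, with $\varepsilon$ a small multiple of $\alpha^2$.

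**Closed form.** For $\Sigma=I$ and $v\neq0$, the condition $q(v)\le T$ reads
$$
(1+2\lambda)\frac{\mu^\top v}{\|v\|}\ge(1+\lambda)\|v\|+\frac{\lambda(\|\mu\|^2-T)}{\|v\|}.
$$
The minimum of the right side over $\|v\|$ is $(1+2\lambda)\mathfrak m$. Since $\mathfrak m<\|\mu\|$, some direction attains equality. Thus $\mathfrak m$ is the smallest margin on $\mathcal E_\lambda$.

As $q(0)\ge T/(1-\alpha)$, we have $\|v\|\ge c\alpha\sqrt T$ on $\mathcal E_\lambda$. For $\varepsilon$ small relative to $\alpha$, moving $v$ by $\varepsilon\sqrt T$ therefore changes its margin by at most $C\varepsilon\sqrt T/\alpha$. Since $\mathfrak m\ge c\sqrt{\alpha T}$, Theorem 4.3 with small enough $\varepsilon$ gives (c). ∎

## D Memoryless Partitions

### D.1 Deterministic equivalent

Fix a routing rule, which may depend on $n$, and let $P_j=mp_jP$. In this appendix, $\mu_j$ and $M_j$ are the moments of $P_j$. Let $w^\circ$, $a^\circ$ and $v^\circ=\kappa w^\circ/a^\circ$ be the quantities (2) for these laws with ridge parameter $\kappa$.

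**Lemma D.1.** Under Assumptions 3.1–3.2, for every deterministic unit vector $s$, the memoryless partition satisfies
$$
a_\pi=\frac\lambda\kappa a^\circ+o_P(1),\qquad s^\top(w_\pi-w^\circ)=o_P(1),\qquad\|w_\pi-w^\circ\|\le\frac2{\sqrt{\lambda m}}+o_P(1).
$$

*Proof.* In this proof, constants may depend on $m$, $\lambda$ and the bound on $\|\mu\|$. Condition on the assignments, on the event that no block overflows. The samples are then independent, and each has law at most $mP$. In block $j$, all but $o(k)$ of them have law $P_j$.

Consider this block, with samples $z_1,\dots,z_k$, minimizer $w$, minimum $a$, and resolvent $Q=(\frac1k\sum z_iz_i^\top+\lambda I)^{-1}$. A subscript $-i$ means that the $i$-th term is deleted and the factor $1/k$ is kept. Put $\delta_i=z_i^\top Q_{-i}z_i/k$. The Sherman–Morrison formula gives
$$
Qz_i=\frac{Q_{-i}z_i}{1+\delta_i},\qquad
1-z_i^\top w=\frac{1-z_i^\top w_{-i}}{1+\delta_i},\qquad
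w-w_{-i}=\frac{Q_{-i}z_i\,(1-z_i^\top w_{-i})}{k(1+\delta_i)}.\tag{15}
$$

**Fluctuations.** Comparison with $w=0$ gives $\|w\|,\|w_{-i}\|\le\lambda^{-1/2}$. Domination by $mP$ gives $\mathbb E(s^\top z_i)^4=O(1)$ uniformly over unit vectors $s$. Also
$$
0\le a-a_{-i}\le\frac{(1-z_i^\top w_{-i})^2}k,\qquad|\operatorname{Tr}\Sigma(Q-Q_{-i})|\le\frac1\lambda .
$$
By (15) and Efron–Stein, the variances of $s^\top w$, $a$ and $\frac1k\operatorname{Tr}\Sigma Q$ are $O(1/k)$.

For deterministic symmetric $A$, domination by $mP$ also gives
$$
\mathbb E(z_i^\top Az_i-\operatorname{Tr}\Sigma A)^2=O(\|A\|_F^2).
$$
This has two consequences. First, $\|M_j-\Sigma\|_F=O(1)$. Second, $\max_i\mathbb E(\delta_i-\delta)^2\to0$, where $\delta=\frac1k\mathbb E\operatorname{Tr}\Sigma Q$.

**Means.** Use the identities
$$
I-\lambda Q=\frac1k\sum Qz_iz_i^\top,\qquad w=\frac1k\sum Qz_i,\qquad a=\frac1k\sum(1-z_i^\top w).
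$$
Insert (15), take expectations, and replace $\delta_i$ by $\delta$ using Cauchy–Schwarz. Both $\|\mathbb EQ-\mathbb EQ_{-i}\|$ and $\|\mathbb Ew-\mathbb Ew_{-i}\|$ are $O(1/k)$. Up to errors that are $o(1)$ in norm,
$$
I-\lambda\,\mathbb EQ=\frac{\mathbb EQ\,M_j}{1+\delta},\qquad\mathbb Ew=\frac{\mathbb EQ\,\mu_j}{1+\delta},\qquad\mathbb Ea=\frac{1-\mu_j^\top\mathbb Ew}{1+\delta}.
$$

With $\kappa'=\lambda(1+\delta)$, the first relation gives $\mathbb EQ/(1+\delta)=(M_j+\kappa'I)^{-1}+o(1)$. Multiply by $\Sigma/k$, take the trace, and use $\|M_j-\Sigma\|_F=O(1)$. This shows that $\kappa'$ solves (4) up to $o(1)$.

The left side of (4) has derivative at most $-\lambda/\kappa^2$ in $\kappa$, and both $\kappa$ and $\kappa'$ are bounded. Hence $\kappa'=\kappa+o(1)$. Averaging over blocks gives the first two claims, and also $\|\mathbb Ew_\pi-w^\circ\|\to0$.

**Norm.** The centered block solutions are independent, have norm at most $2/\sqrt\lambda$, and have covariance matrices of norm $O(1/k)$. Their pairwise inner products are therefore $o_P(1)$. Expanding $\|w_\pi-\mathbb Ew_\pi\|^2$ gives the third claim. ∎

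### D.2 Proof of Theorem 4.5

For a unit vector $s$ and $x>0$, Jensen's inequality and $P_j\le mP$ give
$$
\exp\big(x\,s^\top(\mu_j-\mu)\big)\le m\,e^{x^2/2}.
$$
Taking $x=\sqrt{2L}$ yields $\|\mu_j-\mu\|^2\le2L$. The uniform mixture of the $P_j$ is $P$, so Theorem 4.1 with ridge parameter $\kappa$ gives $v^\circ\in\mathcal E_\kappa$.

Since $M_j\succeq\mu_j\mu_j^\top$, the minimum for $P_j$ is at least $\kappa/(\kappa+\|\mu_j\|^2)$. Hence $\kappa/a^\circ\le CL$, and Lemma D.1 gives
$$
\|v_\pi-v^\circ\|\le CL/\sqrt m+o_P(1).\tag{16}
$$
This proves part 1.

For part 2, note that $\lambda\le\kappa\le C\lambda$ for large $n$. The construction of B.1–B.2 therefore applies with $\kappa$ in place of $\lambda$ and a larger constant $R$. As in Appendix B, first move the target by at most $C\varepsilon\sqrt T$ into the shrunken ellipsoid, and then use the rule (14) with $t=0$.

By (10) and Lemma B.2, the laws $P_{j,0}$ satisfy (11). Lemma B.1 gives $\|v^\circ-v\|\le C\varepsilon\sqrt T$. Combining this with (16) and rescaling $\varepsilon$ completes the proof. ∎
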